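\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bs{\bm{s}}
\def\bx{\boldsymbol{\xi}}
\def\X{\mathbf{X}}
\def\M{\mathbf{M}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\En{\mathcal{E}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\B{\mathcal{B}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact capacity and correlation span of low-energy correlated attractors\\ in the limit of long Hebbian length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hopfield network that couples patterns up to $d$ steps apart in a stored sequence turns temporal order into correlations between attractors. The reach of these correlations, and the load they can withstand, have so far been studied by numerical iteration and replica symmetric calculations. Here, we determine the low-energy landscape of the model rigorously, at zero temperature and for positive non-concurrent coupling, in the limit where $d\to\infty$ and the sequence is much longer than $d^2$. The overlap profile of a low-energy correlated attractor is a sech soliton with width of order $d^2$. The sharp load threshold for a profile on this scale to be enclosed by an energy barrier is $\alpha_c\sim3\theta_c^3\cos^4\theta_c/(8d^2)$, where $\tan\theta_c=4\theta_c$. The soliton is the ground state up to a smaller explicit load, at which it disappears from the ground state discontinuously. At every load below capacity, we also find the correlation between two such states in closed form. A long learning window therefore gains a span of order $d^2$ and loses the same factor in capacity.
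\end{abstract}

\maketitle

\textit{Introduction.}
After a monkey has repeatedly seen unrelated pictures in a fixed order, pictures that were close in the sequence evoke correlated activity in its temporal cortex~\cite{Miya}. Griniasty, Tsodyks and Amit explained this effect by adding couplings between consecutive patterns to the Hopfield model~\cite{Hopfield,AGS,GTA}. The capacity of their network was computed under replica symmetry~\cite{CT}, and anti-Hebbian terms were later found to widen its correlations~\cite{HF}. Jiang \textit{et al.} extended the couplings to an arbitrary Hebbian length $d$~\cite{Jiang,Zhou}. They observed numerically that the correlation span grows quickly with $d$, and drew replica symmetric phase diagrams for $d=1,2$. These works leave three questions open. What law relates the span to $d$? What does a long span cost in capacity? Can the correlated attractor be the dominant phase when the window is wide?

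Rigorous theory has concentrated on the standard model, $d=0$. Energy barriers around the patterns were established at small load~\cite{Newman}, and the free energy has recently been expressed by variational formulas over probability measures~\cite{Ali,Camilli}. These results do not cover correlated attractors, which have macroscopic overlaps with many patterns at once.

Here, we answer the three questions for the low-energy states of the model at large $d$. We obtain the energy of every overlap profile on the scale $d^2$ in closed form, without a replica ansatz. The shape of the attractor, its capacity, a first-order transition and the attractor correlation function all follow. To our knowledge, neither the exponents nor the constants were known before, even heuristically. Complete proofs are given in the Supplemental Material.

\textit{Model.}
There are $N$ neurons $s_i=\pm1$ and a cyclic sequence of $P=\alpha N$ patterns with independent unbiased entries $\xi_i^\mu=\pm1$. The couplings are those of Ref.~\cite{Jiang},
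\begin{equation}
J_{ij}=\frac1N\sum_{\mu=1}^P\Big[c\,\xi_i^\mu\xi_j^\mu+\gamma\sum_{r=1}^d\big(\xi_i^{\mu+r}\xi_j^\mu+\xi_i^\mu\xi_j^{\mu+r}\big)\Big],
\end{equation}
and $\mathcal H(\bs)=-\frac12\sum_{i\ne j}J_{ij}s_is_j$. Up to a term independent of $\bs$, we have $\mathcal H=-\frac N2(c+2\gamma d)\M^{\rm T}\X\M$. Here $M^\mu=N^{-1}\sum_i\xi_i^\mu s_i$ is the overlap, and $\X$ is the circulant matrix with normalized eigenvalues
\begin{equation}
\Lambda(k)=\frac{c+2\gamma\sum_{r=1}^d\cos rk}{c+2\gamma d},\qquad k\in\frac{2\pi}{P}\mathbb Z .
\end{equation}
The learning window will enter only through its second moment,
\begin{equation}
D=-\Lambda''(0)=\frac{\gamma d(d+1)(2d+1)}{3(c+2\gamma d)}\sim\frac{d^2}{3}.
\end{equation}
Throughout, $c\in\R$ and $\gamma>0$ are fixed, and \emph{all theorems refer to the limit}
\begin{equation}\label{limit}
d\to\infty,\qquad L=P/D\to\infty,\qquad \alpha D\to a\in[0,\infty),
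\end{equation}
with no other restriction on the rates. We call $a$ the reduced load, and write w.h.p.\ for ``with probability tending to one''.

Let $\kappa=\sqrt{2/\pi}$. We describe a state by its energy gain and by its rescaled overlap profile on the ring $\T=\R/L\mathbb Z$,
\begin{equation}
\En(\bs)=D\big(\kappa^{-2}\M^{\rm T}\X\M-1\big),\qquad \psi_{\bs}(x)=\kappa^{-1}\sqrt D\,M^{\lfloor Dx\rfloor}.
\end{equation}
Ground states maximize $\En$. Profiles are compared in the local norm $\|g\|_*=\sup_x\|g\|_{L^2[x,x+1]}$, which ignores overlaps that are spread thinly over the whole sequence.

A \emph{condensed profile} is a real function $f\in H^1(\R)$ with mass $\int f^2\le1$. We denote by $f^y$ its copy centered at $y\in\T$, so that $f^y(x)=f(x-y)$ for $-L/2\le x-y<L/2$. The distance of a state from this shape is
\[
\dist_f(\bs)=\inf_{y,\pm}\|\psi_{\bs}\pm f^y\|_* .
\]

\textit{A statistical mechanics analysis.}
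Three effects compete in $\En$. The learning window penalizes gradients of the profile. The fourth cumulant of the binary patterns favors its concentration. Finally, mass that is not condensed can gain energy from the crosstalk between patterns. For a condensed mass $m\in[0,1]$, define $\theta=\theta(m)\in[0,\pi/2]$ and the crosstalk gain by
\begin{equation}\label{Sdef}
m=\sin\theta-\theta\cos\theta,\qquad
S_a(m)=\frac32a^{2/3}\Big[\theta\cos^{1/3}\theta+\int_\theta^{\pi/2}\cos^{1/3}t\,\dd t\Big].
\end{equation}
Differentiation gives $S_a'(m)=-\frac12(a/\cos\theta)^{2/3}$. The three effects add up to
\begin{equation}\label{Fdef}
\F_a(f)=\frac16\int f^4-\frac12\int f'^2+S_a\Big(\int f^2\Big).
\end{equation}
At fixed mass $m$, this functional is maximized by the nonlinear Schr\"odinger soliton~\cite{Nagy,CL},
\begin{equation}\label{sol}
f_m(x)=\frac{m}{\sqrt{12}}\sech\frac{mx}{6},\qquad F_a(m):=\F_a(f_m)=\frac{m^3}{216}+S_a(m).
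\end{equation}

\begin{theorem}[Energy landscape]\label{T1}
Let $f$ be a condensed profile and let $\epsilon>0$.

(i) There is $\delta>0$ such that w.h.p.\ every state with $\dist_f(\bs)\le\delta$ has $\En(\bs)\le\F_a(f)+\epsilon$.

(ii) W.h.p., for every $y\in\T$ there is a state with $\|\psi_{\bs}-f^y\|_*\le\epsilon$ and $\En(\bs)\ge\F_a(f)-\epsilon$.

(iii) $\max_{\bs}\En(\bs)\to\max_{0\le m\le1}F_a(m)$ in probability.
\end{theorem}

In the proof, we first optimize over the neurons. The quartic term then comes from the Fourier representation used by Haagerup for the Khintchine inequality~\cite{Haagerup}. The discreteness of the local fields could contribute at the same order, and we show that it does not. Lindeberg's replacement method~\cite{Chatterjee} turns the crosstalk into a spherical spin glass, much as optimization on graphs of large degree leads to a Gaussian spin glass~\cite{DMS}. This spin glass carries an elastic energy, as in random manifolds~\cite{MP,BAK}. We bound its ground state from above by Guerra's interpolation~\cite{Guerra}, and from below by the multi-species Parisi formula of Bates and Sohn~\cite{BS}. The two bounds meet at an explicit order parameter with continuous replica symmetry breaking. The corresponding solvable case of isotropic models was treated in Refs.~\cite{ChenSen,Subag}.

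\textit{Results.}
We first determine the capacity, defined through energy barriers in the spirit of Ref.~\cite{Newman}. We call a condensed profile $f$ \emph{protected} if there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$, there is $\epsilon>0$ for which w.h.p.
\begin{equation}\label{prot}
\max\{\En(\bs):\dist_f(\bs)<\delta\}\ \ge\ \epsilon+\max\{\En(\bs):\delta\le\dist_f(\bs)\le\delta_0\}.
\end{equation}
In terms of $\mathcal H$, this is a barrier of order $N/d$. Let $\theta_c\approx1.3932$ be the root of $\tan\theta=4\theta$ in $(0,\pi/2)$, and set
\begin{equation}
a_c=\tfrac18\theta_c^3\cos^4\theta_c\approx3.29\times10^{-4}.
\end{equation}
For $a<a_c$, let $m_a$ be the largest solution of $m^3\cos\theta(m)=216a$. It decreases from $1$ at $a=0$ to about $0.738$ as $a\uparrow a_c$.

\begin{theorem}[Capacity]\label{T2}
A nonzero protected condensed profile exists if and only if $a<a_c$. In that case it is $f_{m_a}$, up to sign and translation.
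\end{theorem}

In the original variables, the attractor centered at pattern $\nu$ has the following overlaps, in the sense of the norm $\|\cdot\|_*$:
\begin{equation}
M^\mu\simeq\frac{m_a}{\sqrt{6\pi D}}\sech\frac{m_a(\mu-\nu)}{6D}.
\end{equation}
Replica symmetry breaking affects the leading constant of the capacity. The replica symmetric choice in our upper bound would replace $S_a(m)$ by $\frac32(1-m)^{1/3}(\pi a/2)^{2/3}$, and would give $1/(1024\pi)\approx3.11\times10^{-4}$ in place of $a_c$.

Next, we ask when the correlated attractor is dominant. Set
\begin{equation}\label{astar}
a_*=\max_{0<m\le1}\Big[\frac{m^3}{216\,(S_1(0)-S_1(m))}\Big]^{3/2}\approx1.96\times10^{-4}.
\end{equation}

\begin{theorem}[First-order transition]\label{T3}
We have $0<a_*<a_c$. If $a<a_*$, then $\dist_{f_{m_a}}(\bs)\to0$ in probability, uniformly over the ground states $\bs$. If $a>a_*$, then $\|\psi_{\bs}\|_*\to0$ in the same sense.
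\end{theorem}

At $a_*$, the condensed mass of the ground state jumps from about $0.915$ to zero. Reference~\cite{Jiang} reported a narrow region of dominant correlated attractors for $d=1$. Theorem~\ref{T3} shows that such a region exists for long windows, and locates its boundary.

Finally, we turn to the correlation between attractors. For $a<a_c$, we call $\bs$ a \emph{$\delta$-recall state at $y$} if
\[
\|\psi_{\bs}-f_{m_a}^y\|_*\le\delta\qquad\text{and}\qquad\En(\bs)\ge F_a(m_a)-\delta .
\]
By Theorem~\ref{T1}, these states exist w.h.p.\ at every position. On this energy scale they form a continuous attractor, an analogy suggested in Ref.~\cite{Jiang}. One spin flip changes $\psi_{\bs}$ by $o(1)$. Hence, for small $\delta$, noiseless sequential dynamics started from a recall state cannot cross the barrier. It ends at a fixed point close to the soliton shape, possibly with a shifted center.

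\begin{theorem}[Correlation conversion]\label{T4}
Let $a<a_c$, $m=m_a$, $\theta=\theta(m)$ and $\Delta>0$. Let $\mathcal C=\mathcal C_a(\Delta)$ be the unique solution in $(0,2\theta/\pi)$ of
\begin{equation}\label{corr}
\sin\frac{\pi\mathcal C}{2}-\frac{\pi\mathcal C}{2}\cos\theta=m\,\frac{m\Delta/6}{\sinh(m\Delta/6)}.
\end{equation}
For every $\epsilon>0$ there is $\delta>0$ such that the following holds w.h.p. For all $y$, any $\delta$-recall states $\bs$ at $y$ and $\bs'$ at $y+\Delta$ satisfy
\[
\Big|\frac1N\sum_is_is_i'-\mathcal C_a(\Delta)\Big|\le\epsilon .
\]
\end{theorem}

At $a=0$, Eq.~(\ref{corr}) reduces to $\mathcal C=\frac2\pi\arcsin[(\Delta/6)/\sinh(\Delta/6)]$. The span $\ell_c$ is customarily the separation at which the correlation falls to $10^{-2}$~\cite{HF,Jiang}. For recall states, Eq.~(\ref{corr}) gives $\ell_c\approx40.5D\approx13.5d^2$ at $a=0$, and $\ell_c\approx54D$ as $a\uparrow a_c$. At capacity, therefore,
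\begin{equation}
P\,\ell_c\approx0.018\,N ,
\end{equation}
with a constant that is independent of $c$ and $\gamma$ in the limit~(\ref{limit}).

\textit{Conclusion.}
For a long learning window, the low-energy correlated attractor is a soliton that coexists with a glassy background. The second moment of the window sets its span, and the inverse of the same number sets its capacity. It is suggestive that the two models $(c,d)=(-1,1)$ and $(1,2)$, reported in Ref.~\cite{Jiang} to share an overlap profile, both have $D=2$ at $\gamma=1$.

Such small lengths lie outside our theorems, which are asymptotic and give no rate of convergence. The fixed points found at small $d$ by iterating from a single pattern~\cite{GTA,Jiang} are much narrower than our formula predicts. We have not proved that this iteration reaches the soliton at large $d$, nor excluded other kinds of local minima at higher energy. These dynamical questions remain open, as do positive temperature and the anti-Hebbian case $\gamma<0$.

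\section*{Supplemental Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{A. Notation and basic estimates}

Constants $C$ may depend on $c,\gamma,a$, and constants $C_R$ also on $R$. A random error is $o(1)$ if w.h.p.\ it is bounded by a deterministic null sequence, uniformly over the states or profiles considered. The norm $\|\cdot\|$ is Euclidean or $L^2$. We write $\bx_i=(\xi_i^\mu)_\mu$.

Expand $u\in\R^P$ as $u_\mu=P^{-1/2}\sum_p\hat u_pe^{{\rm i}p\mu/D}$, with $p\in\frac{2\pi}L\mathbb Z\cap(-\pi D,\pi D]$. Put
\[
\|u\|_H^2=\sum_p(1+|p|^{3/2})|\hat u_p|^2,\qquad T_R=\{u:\|u\|_H^2\le R\}.
\]
Let $\K_R$ be the set of real trigonometric polynomials $\phi$ on $\T$ with frequencies $|p|\le D^{1/8}$, $\|\phi\|=1$ and $\int\phi'^2\le R$. We identify $\phi$ with the vector $u_\mu=D^{-1/2}\phi(\mu/D)$. This identification preserves inner products, gives $D\sum_\mu u_\mu^4=\int\phi^4$, and places $\K_R$ inside $T_{R+2}$.

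Let $B(p)=D(|\Lambda(p/D)|^{-1}-1)$, which may be infinite, and let $\B(u)=\sum_pB(p)|\hat u_p|^2$. The eigenvalues satisfy three estimates:
\begin{itemize}
\item $1-\Lambda(k)=\frac12Dk^2(1+O(d^2k^2))$;
\item $\Lambda(k)=\sin(dk)/(dk)+O(1/d)$ for bounded $d|k|$;
\item $|\Lambda(k)|\le C/(d|k|)$ for $|k|\le\pi$, by summing the cosines.
\end{itemize}
Thus $B(p)\ge C^{-1}\min(p^2,d|p|)$ for large $d$. Since $|p|\le Cd^2$, we obtain
\begin{equation}\label{symb}
\|u\|_H^2\le2\|u\|^2+C\B(u),\qquad B(p)=\tfrac12p^2(1+o(1))\quad\text{uniformly for }|p|\le D^{1/8}.
\end{equation}

Splitting the Fourier sum at $K\ge1$ and using Cauchy--Schwarz gives $\sqrt D\|u\|_\infty\le C(K^{1/2}\|u\|+K^{-1/4}\|u\|_H)$. Also, $L^{-1}\sum_p\min(4,p^2x^2)/(1+|p|^{3/2})\le C|x|^{1/2}$. For unit vectors, it follows that
\begin{equation}\label{sob}
D\|u\|_\infty^2\le C\|u\|_H^{4/3},\qquad \sqrt D\,|u_\mu-u_\nu|\le C\|u\|_H\big(|\mu-\nu|/D\big)^{1/4}.
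\end{equation}

The basic random function is
\[
\Phi_N(u)=\max_{\bs}\M\cdot u=\frac1N\sum_i|\bx_i\cdot u|,\qquad \Phi=\E\Phi_N,\qquad Z=\frac{2D}{\kappa}(\Phi_N-\Phi).
\]
The increment $Z(u)-Z(v)$ is sub-Gaussian with scale $CD\|u-v\|/\sqrt N=C\sqrt{\alpha D/L}\,\|u-v\|$. Discarding frequencies above $K=(4R/\delta^2)^{2/3}$ moves a point of $T_R$ by at most $\delta/2$ and leaves $O(KL)$ dimensions. Hence $T_R$ is covered by $\exp(C_RL\delta^{-3/2})$ balls of radius $\delta$. Dudley's inequality (Corollary 2.2.8 of Ref.~\cite{VW}) gives
\begin{equation}\label{chain}
\E\sup\{|Z(u)-Z(v)|:u,v\in T_R,\ \|u-v\|\le\delta\}\le C_R\sqrt{\alpha D}\,\delta^{1/4}.
\end{equation}
Since $Z(0)=0$, this also bounds $\E\sup_{T_R}|Z|$. In particular, $Z=o(1)$ on $T_R$ when $a=0$.

Consider any supremum $V=\sup_\iota[\sum_{l\le k}Z(u_\iota^l)+g_\iota]$ over a deterministic family, with $k\le2$ and $\|u_\iota^l\|\le1$. It is a convex function of the patterns with Lipschitz constant $O(L^{-1/2})$. Talagrand's inequality~\cite{TalConc} gives
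\begin{equation}\label{conc}
\Pr(|V-\E V|>t)\le Ce^{-Lt^2/C}.
\end{equation}
We may therefore replace $e^{o(L)}$ such suprema by their means simultaneously, with error $o(1)$.

\subsection*{B. The mean absolute local field}

\begin{lemma}\label{L1}
Every unit vector satisfies $|\Phi(u)-\kappa|\le C\|u\|_\infty^2$. Uniformly over unit vectors in $T_R$,
\[
\Phi(u)=\kappa\Big(1+\frac1{12}\sum_\mu u_\mu^4\Big)+o(1/D).
\]
\end{lemma}

\begin{proof}
Let $\Pi(t)=\prod_\mu\cos(tu_\mu)$ and $\|u\|_\infty\le b\le1$. From $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}\dd t$, we get
\[
\Phi(u)-\kappa=\frac2\pi\int_0^\infty\frac{e^{-t^2/2}-\Pi(t)}{t^2}\,\dd t .
\]
For $t\le1/b$ we have $\Pi(t)=e^{-t^2/2-v}$, where $0\le v=\frac{t^4}{12}\sum u_\mu^4+O(t^6b^4)$. This range, together with the Gaussian tail beyond it, contributes $\frac\kappa{12}\sum u_\mu^4+O(b^4)$.

For larger $t$, Jensen's inequality with weights $u_\mu^2$ gives
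\[
|\Pi(t)|\le\exp\Big(-\frac12\sum_\mu\sin^2tu_\mu\Big)\le\sum_{\mu:\,u_\mu\neq0}u_\mu^2\exp\Big(-\frac{\sin^2tu_\mu}{2u_\mu^2}\Big).
\]
Each exponential in the last sum has integral at most $C$ over any interval of length $1/b\le1/|u_\mu|$. Thus
\[
\int_{n/b}^\infty|\Pi(t)|\,t^{-2}\,\dd t\le Cb^2/n
\]
for every integer $n\ge1$. Taking $n=1$ and $b=\|u\|_\infty$ proves the first claim.

For $u\in T_R$, Eq.~(\ref{sob}) allows $b=C_RD^{-1/2}$. It suffices to show, for each fixed $n$, that $\sum_\mu\sin^2tu_\mu\ge c_1D$ on $[1/b,n/b]$ for some $c_1=c_1(R,n)>0$. If all $|u_\mu|\le b/n$, the sum is at least $t^2/2$, which is enough. Otherwise, note that $\min_\mu|u_\mu|\le P^{-1/2}=o(b)$. By the H\"older bound in Eq.~(\ref{sob}), the number of entries with $b/(2n)\le|u_\mu|\le b/n$ is then at least a constant times $D$. Each of them contributes at least $1/(8n^2)$.
\end{proof}

\subsection*{C. From neurons to profiles}

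Define $\mathcal U(\phi)=\frac16\int\phi^4-\frac12\int\phi'^2+Z(\phi)$.

\begin{lemma}\label{L2}
(i) For each $E_0$ there is $R$ such that w.h.p.\ every state with $\En(\bs)\ge-E_0$ admits $\phi\in\K_R$ with $\En(\bs)\le\mathcal U(\phi)+o(1)$.

(ii) For each $R$ and all $\phi\in\K_R$, the state $s_i=\sgn(\bx_i\cdot\phi)$, with ties broken arbitrarily, satisfies $\En(\bs)\ge\mathcal U(\phi)-o(1)$.

In both cases $\|\M-\kappa\phi\|=o(1)$, and hence $\|\psi_{\bs}-\phi\|=o(1)$.
\end{lemma}

\begin{proof}
By Eqs.~(\ref{chain}) and (\ref{conc}) and homogeneity, w.h.p.\ $Z(u)\le C\|u\|_H$ for all $u$. For unit $u$, put $W(u)=2D(\Phi_N(u)/\kappa-1)$. Lemma~\ref{L1} and Eqs.~(\ref{symb}) and (\ref{sob}) give
\begin{equation}\label{apr}
W(u)\le C\|u\|_H^{4/3}\le C\min\{(1+\B(u))^{2/3},D\}.
\end{equation}
On the unit vectors of $T_R$ we have $W(u)=\frac D6\sum u_\mu^4+Z(u)+o(1)$. The first term is Lipschitz there, by Eq.~(\ref{sob}). Together with Eq.~(\ref{chain}), this shows that
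\begin{equation}\label{equi}
W(u)-W(v)=o(1)\quad\text{for unit }u,v\in T_R\text{ with }\|u-v\|=o(1).
\end{equation}

(i) Let $u$ be the unit vector along $|\X|\M$. Then $\M\cdot u>0$ and
\begin{equation}\label{dual}
1+\frac{\En}{D}\le\frac{\M^{\rm T}|\X|\M}{\kappa^2}=\frac{(\M\cdot u/\kappa)^2}{1+\B(u)/D}\le\frac{(1+W(u)/2D)^2}{1+\B(u)/D}.
\end{equation}
With Eq.~(\ref{apr}), this gives $\frac12\B(u)-E_0\le C(1+\B(u))^{2/3}$. So $\B(u)$ and $\|u\|_H$ are bounded, and $\En\le W(u)-\B(u)+o(1)$. Let $\phi$ be the normalized projection of $u$ onto $|p|\le D^{1/8}$. Then $\|u-\phi\|=o(1)$, and Eqs.~(\ref{symb}) and (\ref{equi}) give the claim.

(ii) Write $\X=\X_+-\X_-$ for the positive and negative parts. Since $\M\cdot\phi=\Phi_N(\phi)$, Cauchy--Schwarz gives
\[
\M^{\rm T}\X_+\M\ge\frac{\Phi_N(\phi)^2}{1+\B(\phi)/D}.
\]
It remains to prove that $\M^{\rm T}\X_-\M=o(1/D)$. Take $v=\X_-^{1/2}v_0$ with $\|v_0\|=1$, and $t=\eta D^{-1/2}$ with $\eta\in(0,1)$ fixed. Then $v\perp\phi$. Since $|\Lambda|=D/(D+B)$, Eq.~(\ref{symb}) gives $\|tv\|_H\le C$. Applying Eq.~(\ref{equi}) to $\phi$ and the normalization of $\phi+tv$, we find
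\[
t\,\M\cdot v\le\Phi_N(\phi+tv)-\Phi_N(\phi)\le t^2+o(1/D),
\]
uniformly in $v_0$. Thus $\sqrt D\|\X_-^{1/2}\M\|\le\eta+o(1)$, and $\eta$ is arbitrary.

For the last assertion, put $u=\phi$ in case (ii). In both cases $\M\cdot u\ge\kappa-o(1)$ and $\|u\|_\infty=o(1)$. Let $v$ be any unit vector, so that $\|v\|_H\le CD^{3/4}$, and fix $t\in(0,\frac12)$. Lemma~\ref{L1} and the bound on $Z$ give
\[
\M\cdot(u+tv)\le\Phi_N(u+tv)\le\kappa\|u+tv\|+Ct^2+o(1).
\]
Hence $(\M-\kappa u)\cdot v\le Ct+o(1)$, and we let $t\to0$.
\end{proof}

\subsection*{D. The crosstalk as a Gaussian spin glass}

Put $\zeta(q)=4a(\sqrt{1-q^2}+q\arcsin q-1)$, so that
\[
\zeta'(q)=4a\arcsin q,\qquad\zeta''(q)=\frac{4a}{\sqrt{1-q^2}}.
\]
This function is even and convex on $[-1,1]$. Its Taylor coefficients are nonnegative, so $\zeta(\langle\phi,\tilde\phi\rangle)$ is the covariance of a Gaussian process on the unit sphere.

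\begin{lemma}\label{L3}
Fix $A$, $R$ and $k\le2$. Let $\phi_\iota^l\in\K_R$ ($l\le k$) and $g_\iota\in\R$ be deterministic, with $\iota$ in a set of size at most $e^{AL}$. Let $G_\iota^l$ be centered jointly Gaussian variables with covariances $\zeta(\langle\phi_\iota^l,\phi_{\iota'}^{l'}\rangle)+o(1)$, uniformly. Then
\[
\E\max_\iota\Big[\sum_lZ(\phi_\iota^l)+g_\iota\Big]=\E\max_\iota\Big[L^{-1/2}\sum_lG_\iota^l+g_\iota\Big]+o(1).
\]
\end{lemma}

\begin{proof}
We have $Z=(NL)^{-1/2}\sum_iY_i$, where $Y_i(\phi)=\frac2\kappa\sqrt{\alpha D}\,(|\bx_i\cdot\phi|-\Phi(\phi))$. The entries of vectors in $\K_R$ tend to zero uniformly. The two-dimensional central limit theorem therefore shows that $Y_i$ has covariance $\zeta(\langle\phi,\tilde\phi\rangle)+o(1)$. Write $G$ in the same way, as $N^{-1/2}$ times a sum of $N$ independent copies.

Replace each maximum by $(\beta L)^{-1}\ln\sum_\iota e^{\beta L(\cdot)}$, at a cost of at most $A/\beta$, and exchange the $N$ summands one at a time. A summand $Y$ enters through $\ln\langle e^{tY}\rangle$, where $t=\beta\sqrt{L/N}\to0$ and the Gibbs average $\langle\cdot\rangle$ is independent of $Y$.

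Expand this quantity in $t$. The first-order term has mean zero, and the mean of the second-order term depends only on the covariance of $Y$. The third derivative is at most $8\langle|Y|^3e^{tY}\rangle e^{-t\langle Y\rangle}$ in absolute value. This has bounded mean, because the coordinates of $Y$ are uniformly sub-Gaussian. The total change is thus $N(\beta L)^{-1}o(t^2)=o(1)$. Finally, let $\beta\to\infty$.
\end{proof}

An infinite family can be split into $e^{AL}$ cells in which each $\phi^l$ varies by at most $\delta$, with $A=A(R,\delta)$. Keep from each cell one member with nearly maximal $g_\iota$. By Eq.~(\ref{chain}), this changes the expected supremum involving $Z$ by at most $C_R\delta^{1/4}$. We call this step \emph{discretization}.

We now introduce the optimal order parameter. Integrals against $\dd\zeta'$ are taken over $[m,1]$ and \emph{include an atom of weight $\zeta'(m)$ at $m$}. The same convention applies to matrix paths and to truncations of $\zeta$. For $a>0$ and $m<1$, set
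\[
q_0=\sin\theta(m),\qquad\omega_*(q)=\big[\zeta''(\max(q,q_0))/4\big]^{2/3}\ge a^{2/3}.
\]
Equation~(\ref{Sdef}) says that $\zeta'(q_0)=(q_0-m)\zeta''(q_0)$. Substituting $q=\sin t$ on $[q_0,1]$, we obtain
\begin{equation}\label{ids}
\frac14\int\omega_*^{-3/2}\dd\zeta'=1-m,\qquad\frac14\int\omega_*^{-1/2}\dd\zeta'=\int_m^1\omega_*\,\dd q=\frac23S_a(m).
\end{equation}
Moreover, $\dd\omega_*=x_*\dd\zeta'$ on $(m,1)$, where
\[
x_*(q)=\tfrac16a^{-1/3}q(1-q^2)^{-5/6}\,\mathbf 1_{q>q_0}
\]
is nonnegative and nondecreasing.

\subsection*{E. Upper bound}

We state the interpolation bound for one or two replicas. The functions $\zeta$ and $\zeta'$ act on matrices entrywise, whereas $\omega^{-1/2}$ is a matrix power.

\begin{lemma}\label{L4}
Let $a>0$ and $k\le2$. Let $Q(t)$, $m\le t\le1$, be a Lipschitz path of symmetric $k\times k$ matrices with diagonal entries $t$, with $Q(m)\succeq0$ and $\dd Q\succeq0$. Consider deterministic families of tuples $(\phi^l,w^l)_{l\le k}$, where $\phi^l\in\K_R$ and $w^l\in H^1(\T)$. Suppose that, uniformly over any two members,
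\[
\langle\phi^l,\tilde\phi^{l'}\rangle=Q_{ll'}(m)+\langle w^l,\tilde w^{l'}\rangle+o(1),\qquad\langle\phi^l,\phi^{l'}\rangle=Q_{ll'}(1)+o(1).
\]
Let $\omega(m)\succ0$ and $\dd\omega=x\,\dd\zeta'(Q)$ on $(m,1)$, where the scalar function $x\ge0$ is nondecreasing. Then
\begin{equation}\label{guerra}
\limsup\E\sup\sum_l\Big[Z(\phi^l)-\frac12\int(w^l)'^2\Big]\le\mathcal G:=\frac12\tr\int\omega\,\dd Q+\frac14\tr\int\omega^{-1/2}\dd\zeta'(Q).
\end{equation}
\end{lemma}

\begin{proof}
By Schur's product theorem, $\zeta'(Q(m))$ and the increments of $\zeta'(Q)$ are positive semidefinite. By dominated convergence, with $\omega(m)$ fixed, we may assume that $x=x_i$ on $(t_{i-1},t_i)$, where $m=t_0<\dots<t_r=1$ and $0<x_1<\dots<x_r$.

Put $g=-\frac12\sum_l\int(w^l)'^2$. By discretization and Lemma~\ref{L3}, it suffices to bound $\E\max_\iota(L^{-1/2}H_\iota+g_\iota)$ over $e^{AL}$ members. Here $H$ is Gaussian with covariance $\sum_{l,l'}\zeta(\rho_{ll'})$, where $\rho_{ll'}=\langle\phi_\iota^l,\phi_{\iota'}^{l'}\rangle$.

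For $\beta>x_r$, let $(v_\sigma)_{\sigma\in\mathbb N^r}$ be a Ruelle cascade with parameters $x_i/\beta$. For two leaves whose common ancestor has depth $i$, write $Q=Q(t_i)$. Attach to each real Fourier mode $p$ of $\T$ an independent Gaussian field $h_{\sigma,p}\in\R^k$ with covariance $\zeta'(Q)$. Let $Y_\sigma$ be a further independent Gaussian field with covariance
\[
\Theta(Q)=\sum_{l,l'}\big[(Q_{ll'}-Q_{ll'}(m))\zeta'(Q_{ll'})-\zeta(Q_{ll'})+\zeta(Q_{ll'}(m))\big].
\]
This is possible because $\Theta(Q(m))=0$ and $\dd\Theta=\tr[(Q-Q(m))\dd\zeta'(Q)]\ge0$. Define
\[
\varphi(z)=\frac1{\beta L}\E\ln\sum_{\sigma,\iota}v_\sigma\exp\beta\Big[\sqrt{zL}\,(H_\iota+Y_\sigma)+\sqrt{(1-z)L}\,\langle h_\sigma,w_\iota\rangle+Lg_\iota\Big].
\]
Up to an additive constant and an error $o(1)$, the covariance of $H+Y$ minus that of $\langle h,w\rangle$ equals
\[
\sum_{l,l'}\big[\zeta(\rho_{ll'})-\zeta(Q_{ll'})-\zeta'(Q_{ll'})(\rho_{ll'}-Q_{ll'})\big].
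\]
This expression is nonnegative by convexity, and it is $o(1)$ when $(\sigma,\iota)=(\sigma',\iota')$. Gaussian integration by parts therefore gives $\varphi(1)\le\varphi(0)+o(1)$.

The quantity $\E\ln\sum_\sigma v_\sigma e^{V_\sigma}$ is computed by applying $V\mapsto(\beta/x_i)\ln\E_ie^{x_iV/\beta}$ at the levels $i=r,\dots,1$, and then averaging over the root (Theorem 2.9 of Ref.~\cite{Panchenko}). At $z=1$, this yields
\[
\varphi(1)\ge\E\max_\iota(L^{-1/2}H_\iota+g_\iota)+\frac12\tr\int(Q-Q(m))\,\dd\omega .
\]
At $z=0$, the Gram matrix of $w_\iota$ is $Q(1)-Q(m)+o(1)$. Completing the square gives
\[
\sqrt L\langle h_\sigma,w_\iota\rangle+Lg_\iota\le\frac L2\tr[\omega(1)(Q(1)-Q(m))]+\frac12\sum_ph_{\sigma,p}^{\rm T}(p^2+\omega(1))^{-1}h_{\sigma,p}+o(L).
\]
For each $p$, the Gaussian integral at level $i$ replaces $\omega(t_i)$ by $\omega(t_{i-1})$ in the quadratic form. It also adds
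\[
\frac\beta{2x_i}\ln\frac{\det(p^2+\omega(t_i))}{\det(p^2+\omega(t_{i-1}))}=\frac\beta2\tr\int_{(t_{i-1},t_i]}(p^2+\omega)^{-1}\dd\zeta'(Q).
\]
The average over the root supplies the atom at $m$. Since $L^{-1}\sum_p(p^2+\omega)^{-1}\to\frac12\omega^{-1/2}$, we obtain
\[
\varphi(0)\le\frac A\beta+\frac12\tr[\omega(1)(Q(1)-Q(m))]+\frac14\tr\int\omega^{-1/2}\dd\zeta'(Q)+o(1).
\]
Combine the three bounds, integrate by parts, and let $\beta\to\infty$.
\end{proof}

For $k=1$ and $\omega=\omega_*$, Eq.~(\ref{ids}) gives $\mathcal G=S_a(m)$. If $m=1$, the bound $S_a(1)=0$ follows by letting $\omega(1)\to\infty$. We now separate the condensed part of an arbitrary low-energy state.

\begin{lemma}\label{L5}
Fix $E_0$, and cut $\T$ into $\lfloor L\rfloor$ equal blocks. W.h.p., every state with $\En(\bs)\ge-E_0$ admits $g\in H^1(\T)$, supported in $o(L)$ blocks, such that
\[
\|g\|\le1,\qquad\|\psi_{\bs}-g\|_*=o(1),\qquad\En(\bs)\le\F_a(g)+o(1).
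\]
\end{lemma}

\begin{proof}
Let $\phi\in\K_R$, and let $1/\eta$ be a large integer. The sets $\{\eta^{j+1}<|\phi|\le\eta^j\}$, $1\le j\le1/\eta$, are disjoint, so one of them carries mass $\int\phi^2\le\eta$. Take the first such $j$, and set
\[
\tau=\eta^{j+1},\qquad g=\sgn(\phi)(|\phi|-\tau)_+,\qquad w=\phi-g.
\]
Then $\|w\|_\infty\le\eta$, $\int\phi'^2=\int g'^2+\int w'^2$, and $\int\phi^4=\int g^4+O(\eta)$. Splitting the integral at $|\phi|=\tau/\eta$ also gives
\[
0\le\langle g,w\rangle\le\int_{|\phi|>\tau}\tau|\phi|\le2\eta .
\]

Each block on which $g$ is not identically zero carries $\int(\phi^2+\phi'^2)\ge\tau^2/C$. There are thus at most $C_R\tau^{-2}$ such blocks. Bounded sets in $H^1$ of a block are precompact in $L^2$. It follows that the set of all these functions $g$ has an $\eta$-net of size $L^{C(R,\eta)}$. Let $\eta\to0$ so slowly that this size is $e^{o(L)}$ and the number of blocks is $o(L)$.

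For a point $v$ of the net, consider all pairs $(\phi,w)$ with $\|g-v\|\le\eta$. Any two of them satisfy
\[
\langle\phi,\tilde\phi\rangle=\|v\|^2+\langle w,\tilde w\rangle+O(\eta).
\]
If $a>0$, apply Lemma~\ref{L4} along subsequences on which $\|v\|^2$ converges. It shows that the mean supremum of $Z(\phi)-\frac12\int w'^2$ over these pairs is at most $S_a(\|v\|^2)+o(1)$, uniformly in $v$. By Eq.~(\ref{conc}),
\[
Z(\phi)-\frac12\int w'^2\le S_a(\|g\|^2)+o(1)\qquad\text{for all }\phi\in\K_R .
\]
If $a=0$, this holds because $Z=o(1)$. Hence $\mathcal U(\phi)\le\F_a(g)+o(1)$, and Lemma~\ref{L2}(i) completes the proof.
\end{proof}

\subsection*{F. Lower bound: proof of Theorem~\ref{T1}(ii)}

By continuity of $\F_a$, we may assume that $f$ is smooth and compactly supported, with mass $m<1$. We first take $a>0$.

\emph{Choice of the background.} Fix $\lambda>0$ and an integer $n$, and put $p_j=j\pi\lambda$. For $1\le j\le n$, the real trigonometric polynomials with $p_{j-1}\le|p|<p_j$ form a space $V_j$ of dimension $\lambda L+O(1)$. Set $\chi_j(q)=1/(p_j^2+\omega_*(q))$. Comparison with an integral gives
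\begin{equation}\label{chi}
\lambda\sum_j\chi_j^2\le\int_0^\infty\frac{\dd p}{\pi(p^2+\omega_*)^2}=\frac1{4\omega_*^{3/2}}\le\frac1{\zeta''}.
\end{equation}
By Eq.~(\ref{ids}), the numbers $r_j=\lambda\int\chi_j^2\dd\zeta'$ sum to at most $1-m$. Increase $r_1$ until the sum equals $1-m$. Let
\[
\Sigma=\Big\{\sum_jw_j:w_j\in V_j,\ \|w_j\|^2=r_j\Big\},
\]
and let $G$ be the centered Gaussian process on $\Sigma$ with covariance $\zeta(m+\langle w,\tilde w\rangle)$.

\emph{The Parisi formula.} Let $\bar\zeta$ be a Taylor polynomial of $\zeta$ at zero, and let $\bar G$ be the corresponding process. Since $G$ is $\bar G$ plus an independent centered process, $\E\max G\ge\E\max\bar G$. In the present case, Theorem 1.3 of Ref.~\cite{BS} states that, for the uniform probability measure on $\Sigma$,
\begin{equation}\label{parisi}
\lim\frac1{\beta L}\E\ln\int_\Sigma e^{\beta\sqrt L\,\bar G}=\inf\Big\{\mathcal P-\frac\lambda{2\beta}\sum_j\Big[1+\ln\frac{\beta r_j(b_j+\omega(1))}{\lambda}\Big]\Big\},
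\end{equation}
where
\[
\mathcal P=\frac12\Big[\sum_jr_jb_j+\int_m^1\omega\,\dd q+\lambda\sum_j\int\frac{\dd\bar\zeta'}{b_j+\omega}\Big].
\]
The infimum is over $b_j>0$ and $\omega(q)=\beta\int_m^qx(t)\bar\zeta''(t)\,\dd t$, with $x$ a distribution function on $[m,1]$.

To obtain this form from Eq.~(1.14) of Ref.~\cite{BS}, take the covariance function $\mathbf q\mapsto\beta^2[\bar\zeta(m+\mathbf r\cdot\mathbf q)-\bar\zeta(m)]/(n\lambda)$. It is a convex polynomial with nonnegative coefficients, so their hypotheses hold. Then parametrize their overlap path by $q=m+\mathbf r\cdot\mathbf q$, and write their multipliers as $\beta r_j(b_j+\omega(1))/\lambda$.

Insert into $\mathcal P$ the inequality
\[
\frac1{b_j+\omega}\ge2\chi_j-\chi_j^2(b_j+\omega).
\]
The resulting coefficient of $b_j$ is nonnegative, by the choice of $r_j$. The coefficient of $\omega(q)$ is nonnegative for $q>m$ by Eq.~(\ref{chi}), and $\omega(m)=0$. Therefore $\mathcal P\ge\lambda\sum_j\int\chi_j\dd\bar\zeta'$.

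We also have $\omega(1)\le\beta\zeta'(1)$ and $r_jb_j\le2\mathcal P$. For large $\beta$, the term subtracted in Eq.~(\ref{parisi}) is thus at most $C_{n,\lambda}(\ln\beta+\mathcal P)/\beta$. The left side of Eq.~(\ref{parisi}) is at most $\liminf L^{-1/2}\E\max\bar G$. Letting $\beta\to\infty$ and then $\bar\zeta\uparrow\zeta$, we obtain
\[
\liminf\frac{\E\max_\Sigma G}{\sqrt L}-\frac12\sum_jr_jp_j^2\ge\int\lambda\sum_j\Big(\chi_j-\frac12p_j^2\chi_j^2\Big)\dd\zeta'-\frac{p_1^2}{2}.
\]
As $\lambda\to0$ and $n\lambda\to\infty$, the right side tends to $(\frac12-\frac18)\int\omega_*^{-1/2}\dd\zeta'$, by dominated convergence. By Eq.~(\ref{ids}), this limit is $S_a(m)$. Fix $\lambda$ and $n$ so that the right side exceeds $S_a(m)-\epsilon/2$.

\emph{Delocalization.} Each $V_j$ is translation invariant, so evaluation at a point has squared norm $\dim V_j/L$. For uniform $w\in\Sigma$, it follows that $\E w_j(x)^4\le3/L^2$, and hence $\E\int w^4=O(1/L)$. The set
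\[
\Sigma'=\{w\in\Sigma:\|w\|_4\le L^{-1/8}\}
\]
therefore has measure $1-o(1)$. The law of $G$ is invariant under independent rotations of the $V_j$, so w.h.p.\ a maximizer lies in $\Sigma'$. By Gaussian concentration, replacing $\Sigma$ by $\Sigma'$ changes $L^{-1/2}\E\max G$ by $o(1)$.

\emph{Return to the network.} Let $\bar f$ be the projection of $f^y$ onto $|p|\le D^{1/8}$. For $w\in\Sigma'$, put $\phi_w=(\bar f+w)/\|\bar f+w\|$. Both $\int f^yw$ and $\int(f^y)'w'=-\int(f^y)''w$ tend to zero. Thus $\phi_w\in\K_R$ for a fixed $R$, and uniformly on $\Sigma'$,
\begin{gather*}
\langle\phi_w,\phi_{\tilde w}\rangle=m+\langle w,\tilde w\rangle+o(1),\qquad\|\phi_w-f^y\|_*=o(1),\\
\int\phi_w^4=\int f^4+o(1),\qquad\int\phi_w'^2\le\int f'^2+\sum_jr_jp_j^2+o(1).
\end{gather*}
Since $\E(G(w)-G(\tilde w))^2\le\zeta'(1)\|w-\tilde w\|^2$, the process $L^{-1/2}G$ also obeys the bound~(\ref{chain}). Discretizing both processes and applying Lemma~\ref{L3}, we find
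\[
\E\sup_{w\in\Sigma'}\mathcal U(\phi_w)\ge\F_a(f)-\epsilon/2-o(1).
\]
By Eq.~(\ref{conc}), the same bound holds without the expectation, simultaneously for a grid of $O(L)$ centers $y$ with any fixed spacing. Lemma~\ref{L2}(ii) supplies the required states, and continuity of translations covers all $y$.

If $a=0$, use the single constant background $w=\sqrt{(1-m)/L}$, together with $Z=o(1)$. \qed

\subsection*{G. The phase diagram}

We use two classical facts about $H^1(\R)$. The first is the sharp inequality $\int g^4\le3^{-1/2}\|g\|^3\|g'\|$~\cite{Nagy}. It implies
\begin{equation}\label{GN}
\F_a(g)\le F_a(\|g\|^2),
\end{equation}
and shows that a lower bound on $\F_a(g)$ gives an upper bound on $\|g'\|$. The second is stability~\cite{CL}: if $\|g_n\|^2\to m>0$ and the gap in Eq.~(\ref{GN}) tends to zero, then $g_n\to f_m$ in $H^1$ after suitable translations and changes of sign.

For any center $y$, the function $g$ of Lemma~\ref{L5} vanishes on an arc of length $2$ at distance at least $L/4$ from $y$. Cutting the ring there makes $g$ a condensed profile on $\R$. This leaves $\F_a(g)$ unchanged, and changes the local distance to a fixed $f^y$ by $o(1)$. Sequences of states below are taken on the events where Lemma~\ref{L5} holds.

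\begin{proof}[Proof of Theorem~\ref{T1}(i) and (iii)]
If (i) fails, Lemma~\ref{L5} gives condensed profiles $g_n$ with $\|g_n-f\|_*\to0$ and $\F_a(g_n)\ge\F_a(f)+\epsilon/2$. They are bounded in $H^1$, so they converge uniformly, and $\int g_n^4\to\int f^4$. Both $\int g'^2$ and $\int g^2$ are weakly lower semicontinuous, and $S_a$ is continuous and nonincreasing. Hence $\limsup\F_a(g_n)\le\F_a(f)$, a contradiction.

Part (iii) follows from Lemma~\ref{L5}, Eq.~(\ref{GN}), and part (ii) applied to the profiles $f_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
For $0<m<1$, the derivative $F_a'(m)=m^2/72-\frac12(a/\cos\theta)^{2/3}$ has the sign of $m^3\cos\theta-216a$. Moreover,
\[
\frac{\dd}{\dd\theta}(m^3\cos\theta)=m^2\sin\theta\,(4\theta\cos\theta-\sin\theta).
\]
So $m^3\cos\theta$ rises from zero to $216a_c$ at $\theta_c$, and then falls back to zero. If $a\ge a_c$, then $F_a$ is strictly decreasing. If $a<a_c$, then $m_a$ is its only local maximizer in $(0,1]$. It is also the unique maximizer on $[m_-,1]$, where $m_-<m_a$ is the other root of $m^3\cos\theta=216a$.

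Let $a<a_c$ and $f=f_{m_a}$. Choose $\delta_0$ so small that $\|g-f\|_*\le2\delta_0$ forces $\|g\|^2\ge m_-$. Consider states with $\dist_f\le\delta_0$ and $\En\ge F_a(m_a)-o(1)$. By Lemma~\ref{L5} and Eq.~(\ref{GN}), their functions $g$ have $\|g\|^2\to m_a$ and vanishing gap. Stability then gives $\dist_f\to0$. Hence, for each $\delta\in(0,\delta_0)$, there is $\epsilon>0$ such that w.h.p.\ $\En\le F_a(m_a)-2\epsilon$ on the shell $\delta\le\dist_f\le\delta_0$. Together with Theorem~\ref{T1}(ii), this proves Eq.~(\ref{prot}).

Conversely, let $f\ne0$ be protected. Suppose that a condensed profile $g$ has $\|g-f\|_{H^1}<\delta_0/2$ and $\F_a(g)>\F_a(f)$. By Theorem~\ref{T1}(i) and (ii), for small $\delta$ there is w.h.p.\ a state with $\dist_f\le\delta_0$ whose gain exceeds that of every state with $\dist_f\le\delta$. This contradicts Eq.~(\ref{prot}).

Thus $f$ is a local maximizer of $\F_a$. Variation at fixed mass gives $f''+\frac23f^3=\omega f$ for some constant $\omega$. The nonzero $H^1$ solutions are the translates of $\pm f_m$, with $\omega=m^2/36$. Variation along the family $f_m$ shows that $m$ is a local maximizer of $F_a$ in $(0,1]$. Therefore $a<a_c$ and $m=m_a$.
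\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Since $S_1(0)-S_1(m)\ge m/2$, the maximum in Eq.~(\ref{astar}) is attained and positive. We have
\[
F_a(m)-F_a(0)=\frac{m^3}{216}-a^{2/3}\big(S_1(0)-S_1(m)\big).
\]
At $a=a_*$ this vanishes for some $m>0$, so $F_{a_*}$ is not strictly decreasing and $a_*<a_c$. The unique maximizer of $F_a$ is $m_a$ if $a<a_*$, and it is $0$ if $a>a_*$.

Apply Theorem~\ref{T1}(iii), Lemma~\ref{L5} and Eq.~(\ref{GN}) to ground states. Then $\|g\|^2$ converges to that maximizer, and the gap tends to zero. If $a<a_*$, stability gives the claim. If $a>a_*$, then $\|\psi_{\bs}\|_*\le\|g\|+o(1)\to0$.
\end{proof}

\subsection*{H. The correlation function: proof of Theorem~\ref{T4}}

Put $f=f_m$ and $\varrho=(m\Delta/6)/\sinh(m\Delta/6)\in(0,1)$. Direct integration gives $\langle f^y,f^{y+\Delta}\rangle\to m\varrho$. The function $q-\cos\theta\arcsin q$ increases strictly from $-m$ to $m$ on $[-q_0,q_0]$, where $q_0=\sin\theta$. Let $q_\Delta$ be the point at which it equals $m\varrho$. Then $\mathcal C_a(\Delta)=\frac2\pi\arcsin q_\Delta$.

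In this section, $o(1)$ also includes errors that vanish as $\delta\to0$. We may restrict $y$ to a grid of spacing $\delta$. Lemma~\ref{L2} assigns $\phi^1,\phi^2\in\K_R$ to the two recall states. Set
\[
w^1=\phi^1-f^y,\qquad w^2=\phi^2-f^{y+\Delta}.
\]
These functions are bounded in $H^1$ and w.h.p.\ satisfy $\|w^l\|_*\le C\delta$, so $\|w^l\|_\infty=o(1)$. Since $f$ and its derivatives decay exponentially, each $w^l$ is asymptotically orthogonal to both solitons, in $L^2$ and for the form $\int u'v'$. The energy condition on recall states therefore gives
\begin{equation}\label{two}
\sum_{l=1,2}\Big[Z(\phi^l)-\frac12\int(w^l)'^2\Big]\ge2S_a(m)-o(1).
\end{equation}
We claim that $\langle\phi^1,\phi^2\rangle=q_\Delta+o(1)$. If $a=0$, this is immediate, because $m=1$ and $\|w^l\|=o(1)$.

Let $a>0$. Fix $y$ and $q$, and consider all pairs in $\K_R$ with $\|w^l\|_*\le C\delta$ and $|\langle\phi^1,\phi^2\rangle-q|\le\delta$. As $\delta\to0$, they form a family as in Lemma~\ref{L4}, with $Q_{12}(m)=m\varrho$ and $Q_{12}(1)=q$. By Cauchy--Schwarz, only $|q-m\varrho|\le1-m$ can occur.

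It suffices to find, for each such $q\neq q_\Delta$, a path and an order parameter with $\mathcal G<2S_a(m)$. Indeed, compactness then gives a uniform gap in the expected suprema, for all small $\delta$ and all $q$ outside a fixed neighborhood of $q_\Delta$. Equation~(\ref{conc}), applied to $O(L/\delta^2)$ choices of $(y,q)$, shows that these values of $q$ are incompatible with Eq.~(\ref{two}). The construction below adapts the two-replica method of Talagrand~\cite{TalParisi}, in the form used for disorder chaos by Chen and Sen~\cite{ChenSen}.

Changing the sign of the second replica if necessary, we may assume $q\ge m\varrho$, now with $\varrho\in(-1,1)$. Put $\eta=m(1-\varrho)\in(0,2m)$ and $t_1=q+\eta\in[m,1]$. Take the path
\[
Q_{11}(t)=Q_{22}(t)=t,\qquad Q_{12}(t)=\min(t,t_1)-\eta .
\]
For the scalar matrix $\omega=\omega_*I$, the expression $\mathcal G$ equals $2S_a(m)$.

\emph{Case $t_1\le q_0$.} Here $|q|\le q_0$. The choice $\omega_*I$ is admissible, with $x=x_*$. It remains admissible after a small constant $\lambda$ is added to both off-diagonal entries. Then
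\[
\frac{\partial\mathcal G}{\partial\lambda}\Big|_{\lambda=0}=q-m\varrho-\frac{\zeta'(q)}{4\omega_*(m)^{3/2}}=q-m\varrho-\cos\theta\arcsin q .
\]
This is nonzero unless $q=q_\Delta$. A small $\lambda$ of the appropriate sign gives $\mathcal G<2S_a(m)$.

\emph{Case $t_1>q_0$.} For $m\le t<t_1$, let $\tau(t)=\zeta''(t-\eta)/\zeta''(t)$. It is smaller than one because $|t-\eta|<t$, and it is nonincreasing because $\ln\zeta''$ is convex. Hence the function
\[
x=\frac{x_*}{1+\tau}\quad\text{on }(m,t_1),\qquad x=x_*\quad\text{on }[t_1,1)
\]
is nondecreasing. Work in the basis $(1,\pm1)$, in which $Q$ and $\zeta'(Q)$ are diagonal. If $t_1<1$, an admissible $\omega$ is given by $\omega_+=\omega_*$ everywhere, $\omega_-=\omega_*$ on $[t_1,1)$, and
\[
\omega_-(t)=\omega_*(t_1)-\int_t^{t_1}\frac{1-\tau}{1+\tau}\,\dd\omega_*>\omega_*(t)\qquad(t<t_1).
\]
On $(m,t_1)$ we have $\dd Q_-=0$, so the first term of $\mathcal G$ is the same as for $\omega_*I$. On the same interval, $\dd[\zeta'(Q)]_-=(1-\tau)\zeta''\dd t>0$, so the second term is strictly smaller. If $t_1=1$, then $\dd Q_-=0$ throughout, and the same conclusion follows by taking $\omega_-(m)$ large. This proves the claim.

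It remains to pass from profiles to neurons. Intersections of two half-spaces in $\R^P$ have VC dimension $O(P)=o(N)$. The uniform law of large numbers~\cite{VW} and the central limit theorem therefore apply uniformly on $\K_R$. They show that the empirical law of $(\bx_i\cdot\phi^1,\bx_i\cdot\phi^2)$ approaches that of two standard Gaussians with correlation $\langle\phi^1,\phi^2\rangle$. By Lemma~\ref{L2},
\[
\frac1N\sum_i\big(|\bx_i\cdot\phi^1|-s_i\,\bx_i\cdot\phi^1\big)=\Phi_N(\phi^1)-\M\cdot\phi^1=o(1).
\]
Thus $s_i=\sgn(\bx_i\cdot\phi^1)$ for all but $o(N)$ neurons, and likewise for $\bs'$ and $\phi^2$. The Gaussian arcsine formula now gives
\[
\frac1N\sum_is_is_i'=\frac2\pi\arcsin q_\Delta+o(1),
\]
which proves the theorem. \qed

\end{document}
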